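# The price of robustness to dynamic coupling in multi-agent LQ control with processing delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Kashyap and Lessard found the optimal LQG controller for dynamically decoupled agents that communicate over a directed graph with a processing delay. We ask how much nominal performance must be given up if the loop must also tolerate an unmodeled coupling of gain below $\delta\le 1/4$ between the agents' actuators. We consider linear time-invariant controllers, and stable agents that measure their own states and have decoupled input costs.

For single-input agents, on every graph and for every positive delay, the worst-case factor by which the cost must grow is $(1+O(\delta))\,\Psi(d\delta^2)$. Here $d$ is the largest number of agents from which one agent receives information. The function $\Psi$ is explicit: $\Psi(\lambda)=1$ exactly when $\lambda\le1$, and $\Psi(\lambda)/\lambda\to0.1619\ldots$ as $\lambda\to\infty$. On a complete graph, the price of a fixed margin therefore grows linearly with the number of agents, although the same margin is free at zero delay and at infinite delay. The order $1+d\delta^2$ persists for constant real couplings and for multi-input agents, and the lower bounds extend to output feedback.

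## 1 Introduction

A team of vehicles is often modeled as a set of separate plants that interact only through a common objective. The separation is rarely exact. Downwash, a shared payload, or a shared power supply lets the actuator of one agent act weakly on the others. A controller designed for the decoupled model should tolerate such effects, and a designer may give up some nominal performance to ensure that it does.

Kashyap and Lessard [1, 2] solved the nominal problem when the $N$ agents communicate over a directed graph and every message incurs a processing delay $\tau$. The agents and the regulated output are

$$
\dot x_j=A_jx_j+B_ju_j+w_j,\qquad z=\begin{bmatrix}Cx\\u\end{bmatrix}. \tag{1}
$$

The aggregated matrices $A$ and $B$ are block-diagonal and the noises $w_j$ are independent, while $C$ is arbitrary.

Suppose that the true input matrix is $B(I+\Delta)$, where $\Delta$ is unknown and need not be block-diagonal. With state feedback, the centralized optimal regulator tolerates every stable $\Delta$ of gain below $1/2$. So does the optimal regulator that uses no communication. On a complete graph, these are the limiting cases $\tau=0$ and $\tau=\infty$ of the problem in [1], so one might expect a similar guarantee in between, perhaps after a small change to the controller.

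We show that no such guarantee exists. Fix $\tau>0$ and a margin $\delta\in(0,1/2)$. On the complete graph, there are plants for which *every* linear time-invariant (LTI) controller with that margin costs at least a constant times $N\delta^2$ times the optimum. We also construct controllers that match this bound under state feedback. For single-input agents and small $\delta$, they match its leading constant.

**Summary of relevant literature.** The nominal problem is convex because it is quadratically invariant [3], and it separates into one problem for each source of noise [4, 5]. In [1], each of these problems is solved by the loop-shifting method of [6]. The sequel [2] allows unstable agents and computes the optimal cost. The effect of latency on the best choice of graph is studied in [7].

The margins of the centralized regulator are due to Kalman [8] and to Safonov and Athans [9]. Doyle [10] showed that they disappear under output feedback. The closest work to ours is [11], which proves margins for the optimal decentralized regulator on an acyclic graph without delays, under perturbations that act separately on each agent. These results concern the margins of the optimal controller. Our lower bounds apply to all structured LTI controllers.

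Treating interactions as perturbations of a decoupled model is classical [12], as is minimizing an $\mathcal H_2$ cost under an $\mathcal H_\infty$ bound [13]. We are not aware of earlier work that determines the worst-case size of this trade-off for networks with delays.

Our proofs adapt four known tools: the return-difference identity [8], the Poisson-integral approach to Bode's theorem [14], truncation by an outer function [15], and the conformal map from the gain margin problem [16].

**Overview.** Section 2 states the problem, and Section 3 gives the bounds. Section 4 treats the limits of weak coupling, zero or infinite delay, and small measurement noise. The main proofs are in the appendices.

## 2 Preliminaries

**Notation.** If $i\ne j$ and there is a directed path from $j$ to $i$, then $j$ is a *strict ancestor* of $i$ and $i$ is a *strict descendant* of $j$. We let $d$ be the largest number of strict ancestors of any agent, and we assume $d\ge1$. A strongly connected graph has $d=N-1$.

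The $j$th block column of an identity matrix is $E_j$, with size determined by context. The block-diagonal part of $X$ is $\operatorname{diag}X$. The spaces $\mathcal H_2$ and $\mathcal H_\infty$ are the Hardy spaces of the right half-plane; see [17] for the standard facts about them that we use. For a function $\varphi$ of frequency, we abbreviate

$$
\int\varphi:=\frac1{2\pi}\int_{-\infty}^{\infty}\varphi(\omega)\,d\omega .
$$

**Assumption 1 (System assumptions).** In (1), each $A_j$ is Hurwitz and each $B_j$ has full column rank. The $w_j$ are independent white noises with intensities $\Sigma_j\succeq0$. Agent $j$ measures $x_j$.

Stability of $A$ and the unit input weight are taken from [1]. We use state feedback to separate the effect of the network from the single-agent effect in [10]. Noisy measurements return in Corollary 4.

**Controllers.** Let $\mathbb S_\tau$ be the set of causal LTI systems whose $(i,j)$ block, for $i\ne j$, is delayed by $\tau$ if $j$ is a strict ancestor of $i$ and is zero otherwise. Controllers need not be rational.

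Put $G=(sI-A)^{-1}B$. Since $G$ is stable and block-diagonal, the controller $u=Kx$ is stabilizing and lies in $\mathbb S_\tau$ if and only if $Q=K(I-GK)^{-1}$ lies in $\mathcal H_\infty\cap\mathbb S_\tau$ [3], [1, App. B]. We call such a controller *admissible*.

The closed-loop map from $w$ to $u$ is $\Phi=Q(sI-A)^{-1}$. Thus admissible controllers correspond to the maps $\Phi$ with $(s+1)\Phi\in\mathcal H_\infty\cap\mathbb S_\tau$. With $\Sigma=\operatorname{blkdiag}(\Sigma_j)$, the nominal cost is

$$
J=\left\|\begin{bmatrix}C(sI-A)^{-1}(I+B\Phi)\\ \Phi\end{bmatrix}\Sigma^{1/2}\right\|_2^2 . \tag{2}
$$

Its minimum over admissible controllers is $J^\star$.

**Problem statement.** A signal $e$ added at the actuators produces the responses $u=Te$ and $z=Ze$, where

$$
T=\Phi B,\qquad S=I+T,\qquad Z=\begin{bmatrix}CGS\\T\end{bmatrix}.
$$

We consider three robustness requirements.

- **C1. Actuator coupling.** $\|T\|_\infty\le1/\delta$. This is the small-gain condition [18] for stability under $e=\Delta u$, for all stable $\Delta$ with $\|\Delta\|_\infty<\delta$.
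- **C2. Constant actuator coupling.** The controller stabilizes $(A,B(I+\Delta))$ for every constant real $\Delta$ with zero diagonal blocks and spectral norm below $\delta$.
- **C3. State and actuator coupling.** $\|Z\|_\infty\le1/\delta$. This is the small-gain condition for $e=\Delta z$, which perturbs both $A$ and $B$.

Requirement C3 implies C1, and C1 implies C2. For a fixed graph and delay, the *price* of requirement C$\nu$ is

$$
p_\nu(\delta)=\sup_{\text{plants}}\ \frac{\inf\{J:\ K\text{ is admissible and meets C}\nu\}}{J^\star}. \tag{3}
$$

The supremum is over plants that satisfy Assumption 1, have $J^\star>0$, and have one input per agent. Their state dimensions are unrestricted.

## 3 Main Result

The price is governed by one function of one variable. Let $\chi(x)=\log x-1+1/x$ for $x\ge1$, and let $\chi(x)=0$ for $0\le x\le1$. Define

$$
\Psi(\lambda)=1+\sup_{0<t<1}\ \frac{\chi(\lambda t)}{-\log(1-t)}. \tag{4}
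$$

Lemma 5 in Appendix A shows that $\Psi(\lambda)=1$ exactly when $\lambda\le1$, and that $\Psi(\lambda)/\lambda\to c_\star=0.1619\ldots$ as $\lambda\to\infty$.

**Theorem 1.** *Fix a graph, a delay $0<\tau<\infty$, and $0<\delta<1/2$. Put $\hat\delta=\delta/(1-2\delta)$. For single-input agents under Assumption 1, the prices (3) satisfy*

$$
\begin{aligned}
\Psi(d\delta^2)&\le p_1(\delta)\le\Psi(d\hat\delta^2),\\
\Psi(d\delta^2/4)&\le p_2(\delta)\le\Psi(d\hat\delta^2),\\
\Psi(N\delta^2)&\le p_3(\delta)\le\Psi(N\hat\delta^2).
\end{aligned}
$$

*If C1 is replaced by the bound $\|T-\operatorname{diag}T\|_\infty\le1/\delta$ on the gain between different agents, the price is exactly $\Psi(d\delta^2)$.*

*Proof.* See Appendix B. ∎

The upper bounds come from a local modification of the optimal controller. Each agent passes the part of its disturbance that enters through its actuator through a scalar filter. The filter attenuates only those frequencies at which that disturbance has a large effect on $Cx$ and on the other agents' inputs.

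The lower bounds for C1 and C2 use one agent, the *hub*, whose input must follow a filtered sum of the disturbances of its $d$ strict ancestors. If the hub's input leaks into those ancestors, the $d$ leaks return to it in phase. During the processing delay, no ancestor can distinguish this common leak from its own noise. The ancestors must therefore attenuate both, and this causes the extra cost.

The filters behind Theorem 1 are generally irrational. The next result uses only the Riccati equations of the nominal problem, with one weight changed. It also allows several inputs per agent.

**Theorem 2.** *Suppose Assumption 1 holds, with any number of inputs per agent, and let $\rho\ge1$. For each $j$, choose the response to $w_j$ to be optimal for the cost with integrand*

$$
|Cx|^2+|u_j|^2+\rho\sum_{i\ne j}|u_i|^2 .
$$

*The resulting controller is admissible and satisfies*

$$
\|T\|_\infty\le2+\sqrt{d/\rho},\qquad J\le\frac{\rho+3}{4}\,J^\star .
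$$

*In particular, for $0<\delta<1/2$ it meets C1 and C2 when $\rho=\max\{1,d\hat\delta^2\}$.*

*Proof.* See Appendix C. ∎

For C1, the leading constant $1/4$ in Theorem 2 is within a factor $1.55$ of the constant $c_\star$ in the lower bound.

## 4 Limiting cases

The two bounds on $p_1$ meet as the coupling becomes weak, uniformly in the size of the network. They do not depend on $\tau$, but they cease to apply at the two extreme delays considered in [1].

**Corollary 3.** *Consider the setting of Theorem 1.*

1. *For $0<\tau<\infty$ and $\delta\le1/4$, with absolute implied constants,*
$$
p_1(\delta)=(1+O(\delta))\Psi(d\delta^2),\qquad p_3(\delta)=(1+O(\delta))\Psi(N\delta^2).
$$
*The prices of C1 and C2 are $\Theta(1+d\delta^2)$, also when multi-input agents are allowed in (3).*

2. *If $\tau=0$ and the graph is strongly connected, or if $\tau=\infty$ (no communication), then $p_1(\delta)=p_2(\delta)=1$ for all $\delta<1/2$.*

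*Proof.* For $\delta\le1/4$ we have $\hat\delta^2\le(1+12\delta)\delta^2$. By Lemma 5, $\Psi$ is Lipschitz and $\Psi(\lambda)=\Theta(1+\lambda)$. Part 1 now follows from Theorems 1 and 2.

In part 2, the optimal controller is either one centralized regulator or $N$ separate regulators. In both cases the return-difference inequality [8, 9] gives $\|S\|_\infty\le1$, so $\|T\|_\infty\le2$. ∎

The lower bounds also hold in the output-feedback setting of [1].

**Corollary 4.** *Fix a graph, $\tau$ and $\delta$ as in Theorem 1, one of C1–C3, and a number $p$ below the corresponding lower bound. There is an output-feedback plant satisfying all assumptions of [1] on which every stabilizing controller in $\mathbb S_\tau$ that meets the requirement costs more than $p$ times the optimum.*

*Proof.* Take a state-feedback plant whose ratio in (3) exceeds $p$. Give it the measurements $y_j=x_j/\sigma+v_j$, where the $v_j$ are independent unit white noises. The assumptions of [1] hold because $A$ is Hurwitz, there are no cross terms, and the input weight and measurement noise intensity are identities.

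Write the controller as $u=\sigma Ky$. It meets the requirement exactly when the state-feedback controller $K$ does, and its cost is $J+\sigma^2\|Q\|_2^2\ge J$. Hence the constrained cost does not decrease.

Now let $Q^\star$ be optimal for state feedback and take $Q=Q^\star/(1+\sigma s)$. As $\sigma\to0$, dominated convergence gives $J\to J^\star$, while $\sigma^2\|Q\|_2^2=O(\sigma)$. The unconstrained optimum therefore tends to $J^\star$, and any sufficiently small $\sigma$ works. ∎

The filter $1/(1+\sigma s)$ does not increase $\|T\|_\infty$. In the two cases of Corollary 3, part 2, the cost ratio for C1 on these same plants therefore tends to $1$ as $\sigma\to0$. The loss in Corollary 4 is thus distinct from the one in [10].

## 5 Conclusion

We determined how much nominal performance it costs to protect decoupled agents with processing delays against unmodeled coupling. Under Assumption 1, the optimal controller tolerates actuator coupling of gain below $1/(2+\sqrt d)$, by Theorem 2 with $\rho=1$. Beyond $1/\sqrt d$, every LTI design pays a price on some plants. For single-input agents and weak coupling, that price is asymptotic to $\Psi(d\delta^2)$.

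Our examples for C1 and C2 use agents of high order and large state weights, and the price for agents of bounded order remains open. So do the exact leading constants for C2 and for multi-input agents. The lower bounds do not cover nonlinear or time-varying controllers.

## Appendix A. The function Ψ and a scalar problem

**Lemma 5.** *The function $\Psi$ is nondecreasing and $\frac14$-Lipschitz. It equals $1$ exactly when $\lambda\le1$. As $\lambda\to\infty$,*

$$
\Psi(\lambda)/\lambda\to c_\star:=\max_{x\ge1}\chi(x)/x=0.1619\ldots
$$

*Proof.* For $x>1$ we have $\chi'(x)=1/x-1/x^2\in(0,\frac14]$. Also $-\log(1-t)\ge t$. These two facts give the first two sentences and the bound $\Psi(\lambda)\le1+c_\star\lambda$. Taking $t=x/\lambda$ in (4), with $x$ fixed, gives $\liminf\Psi(\lambda)/\lambda\ge\chi(x)/x$. ∎

Let $\psi(y)=y-1-\log y$. This function is nonnegative and decreases on $(0,1]$, and $\chi(x)=\psi(\min\{1,1/x\})$. The next lemma is a form of Bode's integral.

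**Lemma 6.** *If $f-1\in\mathcal H_2$, then $\|f-1\|_2^2\ge\int\psi(|f|^2)$. Equality holds if $f$ is outer.*

*Proof.* On the imaginary axis,

$$
\psi(|f|^2)-|f-1|^2=2\operatorname{Re}(f-1)-2\log|f| .
$$

At a real point $\sigma>0$, the Poisson integral of $f-1$ is $f(\sigma)-1$. The Poisson integral of $\log|f|$ is at least $\log|f(\sigma)|$, with equality for outer $f$. Hence

$$
\int\frac{\sigma^2}{\sigma^2+\omega^2}\Big(\psi(|f|^2)-|f-1|^2\Big)\le\sigma\Big(\operatorname{Re}f(\sigma)-1-\log|f(\sigma)|\Big),
$$

again with equality for outer $f$.

The unit vectors $\sqrt{2\sigma}\,e^{-\sigma t}$ tend weakly to zero in $L^2(0,\infty)$ as $\sigma\to\infty$. Therefore $\sigma|f(\sigma)-1|^2\to0$. The right side above is $O(\sigma|f(\sigma)-1|^2)$, so it tends to zero. Apply monotone convergence to each term on the left. ∎

For a nonzero, stable, strictly proper, real-rational function $k$, define

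$$
\mathcal E(\alpha)=\|\alpha-1\|_2^2+\|k\alpha\|_2^2,\qquad \mathcal E^\star=\int\log(1+|k|^2).
$$

**Lemma 7.** *Let $\lambda>0$ and $p<\Psi(\lambda)$. There is such a function $k$ with the following properties.*

1. *Some stable real-rational $\alpha_\star$ with $\alpha_\star(\infty)=1$ has $\mathcal E(\alpha_\star)=\mathcal E^\star$.*
2. *Every $\alpha\in1+\mathcal H_2$ with $\|k\alpha\|_\infty^2\le1/\lambda$ has $\mathcal E(\alpha)\ge p\,\mathcal E^\star$.*

*Proof.* For any $k$, put $t=|k|^2/(1+|k|^2)$ and $y=(1+|k|^2)|\alpha|^2$. By Lemma 6,

$$
\mathcal E(\alpha)\ge\int\Big(\psi(|\alpha|^2)+|k\alpha|^2\Big)=\mathcal E^\star+\int\psi(y),
$$

with equality for outer $\alpha$. The outer spectral factor of $1/(1+|k|^2)$ has $y=1$, which proves part 1.

The constraint in part 2 reads $ty\le1/\lambda$, so it implies $\psi(y)\ge\chi(\lambda t)$. Choose $t_0\in(0,1)$ with

$$
1+\frac{\chi(\lambda t_0)}{-\log(1-t_0)}>p,
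$$

and let $k$ be the Butterworth filter with $|k|^2=\frac{t_0}{1-t_0}(1+\omega^{2M})^{-1}$. As $M\to\infty$, $t$ tends to $t_0$ for $|\omega|<1$ and to $0$ for $|\omega|>1$. Both $\chi(\lambda t)$ and $\log(1+|k|^2)$ are bounded by a constant times $\min\{1,\omega^{-2}\}$. Dominated convergence gives

$$
\frac{\int\chi(\lambda t)}{\mathcal E^\star}\to\frac{\chi(\lambda t_0)}{-\log(1-t_0)},
$$

so part 2 holds for large $M$. ∎

## Appendix B. Proof of Theorem 1

Steps 1 and 2 describe the optimal controller. They include the weight $\rho\ge1$ for later use in Appendix C. Steps 3 and 4 prove the upper bounds, and Steps 5–8 prove the lower bounds.

**Step 1. Separation by columns.** Let $\mathcal L_j$ be the closed subspace of those $u\in\mathcal H_2$ such that $u_i\in e^{-s\tau}\mathcal H_2$ for each strict descendant $i$ of $j$, and $u_i=0$ for all other $i\ne j$. Let $R_j$ be block-diagonal, with $I$ in block $j$ and $\sqrt\rho\,I$ in the other blocks. Write $\Phi_j$ for the $j$th block column of $\Phi$, and put

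$$
V_j=\begin{bmatrix}CG\\R_j\end{bmatrix},\qquad Y_j=\begin{bmatrix}C(sI-A)^{-1}E_j\\0\end{bmatrix}+V_j\Phi_j .
$$

When $\rho=1$, the cost (2) equals $\sum_j\|Y_j\Sigma_j^{1/2}\|_2^2$.

For each initial state $\xi$ of agent $j$, choose $\Phi_j\xi\in\mathcal L_j$ to minimize $\|Y_j\xi\|_2$. Since $\|V_ju\|_2\ge\|u\|_2$, the minimizer exists, is unique, and is linear in $\xi$. It is characterized by

$$
Y_j\xi\perp V_j\mathcal L_j . \tag{5}
$$

By dynamic programming, the minimizer has two phases. On $[0,\tau]$ it is a finite-horizon regulator for agent $j$ alone. After $\tau$ it is the stabilizing infinite-horizon regulator for $j$ and its strict descendants. The input is therefore smooth except for a possible jump at $\tau$, and it decays exponentially together with its derivative.

It follows that $\Phi_j$ is continuous on the imaginary axis and that $(s+1)\Phi_j\in\mathcal H_\infty$. These columns define an admissible controller, which is optimal when $\rho=1$.

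**Step 2. A return-difference identity for each column.** Let $S_j=E_j+\Phi_jB_j$ be the $j$th block column of $S$, and define

$$
U_j:=V_jS_j=Y_jB_j+\begin{bmatrix}0\\E_j\end{bmatrix}. \tag{6}
$$

For every vector $g\in\mathcal H_2$ we have $S_jg\in\mathcal L_j$. By (5), the entries of $U_j^*Y_j$ therefore lie in $\mathcal H_2^\perp$. So do the entries of

$$
U_j^*U_j-I=U_j^*Y_jB_j+T_{jj}^* .
$$

This matrix is Hermitian on the imaginary axis, so its entries also lie in $\mathcal H_2$ and must vanish. Thus $U_j^*U_j=I$, that is,

$$
S_{jj}^*S_{jj}+\rho\sum_{i\ne j}T_{ij}^*T_{ij}+(CGS_j)^*(CGS_j)=I . \tag{7}
$$

**Step 3. The filters and their cost.** From now on, $\rho=1$ and each agent has one input. Put $J_j^\star=\|Y_j\Sigma_j^{1/2}\|_2^2$ and $t_j=1-|S_{jj}|^2$. By (7), $0\le t_j\le1$. The function $t_j$ is even and continuous, and it vanishes at infinity.

Let the row $\Gamma_j$ minimize $\gamma\Sigma_j\gamma^{\mathsf T}$ over rows $\gamma$ with $\gamma B_j=1$, and call the minimum $W_j$. By homogeneity, $\Sigma_j\succeq W_jB_jB_j^{\mathsf T}$. Using (6), (7), and Lemma 6,

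$$
J_j^\star\ge W_j\|Y_jB_j\|_2^2=W_j\Big(\|S_{jj}-1\|_2^2+\int t_j\Big)\ge W_j\int-\log(1-t_j). \tag{8}
$$

Given $\lambda>0$, define the outer function

$$
f_j(s)=\exp\left(-\frac1{2\pi}\int_{-\infty}^\infty\frac{\log^+(\lambda t_j(\omega))}{s-\mathrm i\omega}\,d\omega\right).
$$

It is real for real $s$, is bounded by $1$, and satisfies $|f_j|^2=\min\{1,1/(\lambda t_j)\}$ on the imaginary axis. The numerator in the integral has compact support, so $f_j=1+O(1/s)$ at infinity. Hence $(s+1)(f_j-1)\in\mathcal H_\infty$, and the columns

$$
\Phi_j'=\Phi_j+S_j(f_j-1)\Gamma_j
$$

define an admissible controller.

This modification adds $U_j(f_j-1)\Gamma_j$ to $Y_j$. By (5), (7), and Lemma 6, the new cost of column $j$ is

$$
J_j^\star+W_j\|f_j-1\|_2^2=J_j^\star+W_j\int\chi(\lambda t_j)\le\Psi(\lambda)J_j^\star .
$$

The last inequality applies (4) at each frequency and then uses (8). Summing over $j$ gives $J'\le\Psi(\lambda)J^\star$.

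**Step 4. Robustness of the filtered controller.** Since $\Gamma_jB_j=1$, the $j$th column of $S'$ is $S_jf_j$. Each diagonal entry of $T'=S'-I$ therefore has modulus at most $2$. By (7), the remaining entries in column $j$ of $Z'$ have total squared modulus $t_j|f_j|^2\le1/\lambda$.

If a block matrix $X$ has at most $d$ nonzero blocks in each block row, the Cauchy–Schwarz inequality gives

$$
|Xv|^2\le d\sum_{i,j}|X_{ij}v_j|^2\le d\,\max_j\|XE_j\|^2\,|v|^2 . \tag{9}
$$

Apply (9) to $T'-\operatorname{diag}T'$, and use the Frobenius norm for the corresponding part of $Z'$. We obtain

$$
\|T'-\operatorname{diag}T'\|_\infty\le\sqrt{d/\lambda},\qquad \|T'\|_\infty\le2+\sqrt{d/\lambda},\qquad \|Z'\|_\infty\le2+\sqrt{N/\lambda}.
$$

Since $2+1/\hat\delta=1/\delta$, the choices $\lambda=d\delta^2$, $\lambda=d\hat\delta^2$, and $\lambda=N\hat\delta^2$ prove all the upper bounds.

**Step 5. The plants for C1 and C2.** For $r>0$, replace $(A,B,C,\Sigma,\tau)$ by $(rA,rB,C,r\Sigma,\tau/r)$ and $K(s)$ by $K(s/r)$. This change of time scale preserves the cost and all the requirements. The prices therefore do not depend on $\tau\in(0,\infty)$, and we may use a sequence of plants with delays $\tau=n\to\infty$.

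Set $\lambda=d\delta^2$ for C1 and its off-diagonal version, and set $\lambda=d\delta^2/4$ for C2. Fix $0<p<\Psi(\lambda)$, and take $k$ and $\alpha_\star$ from Lemma 7.

Because $k$ is strictly proper, $e^{-ns}k$ is continuous on the closed right half-plane, including at infinity. It is therefore a uniform limit of real polynomials in $(1-s)/(1+s)$. Choose a nonzero, stable, real-rational $h_n$ with

$$
\|h_n-e^{-ns}k\|_\infty\le n^{-2}. \tag{10}
$$

Give the label $0$ to an agent with $d$ strict ancestors, and call the set of those ancestors $L$. Put $q=1/(s+1)$. Let $Cx=\sum_ic_ix_i$ be scalar, and choose the agents as follows.

- The hub $(A_0,B_0,c_0)$ is a minimal realization of $nq$, with $\Sigma_0=0$.
- For $j\in L$, $(A_j,B_j,c_j)$ is a minimal realization of $-nqh_n$, with $\Sigma_j=B_jB_j^{\mathsf T}$.
- Every other agent has $(A_i,B_i,c_i,\Sigma_i)=(-1,1,0,0)$.

Assumption 1 holds, and the cost of any admissible controller is

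$$
J=\sum_{j\in L}\left(\sum_i\|T_{ij}\|_2^2+n^2\Big\|q\Big(T_{0j}-h_n\sum_{i\in L}S_{ij}\Big)\Big\|_2^2\right). \tag{11}
$$

This cannot vanish, because $h_n\ne0$. Since the minimum is attained, $J^\star>0$.

For $j\in L$, take $T_{jj}=\alpha_\star-1$ and $T_{0j}=e^{-ns}k\alpha_\star$, and set all other entries of $T$ to zero. This $T$ comes from the admissible choice $\Phi=T(B^{\mathsf T}B)^{-1}B^{\mathsf T}$. By (10) and (11),

$$
J^\star/d\le\mathcal E^\star+O(n^{-2}). \tag{12}
$$

**Step 6. Passing to the scalar problem.** For each $n$, take any admissible controller that meets the requirement, and call its cost $J_n$. We will show that

$$
\liminf_{n\to\infty}J_n/d\ge p\,\mathcal E^\star . \tag{13}
$$

Together with (12), this proves that the price is at least $p$.

We may pass to a subsequence along which $J_n$ converges to its lower limit, and assume that this limit is finite. By the delay constraint, there are $\alpha_n-1,\ r_n,\ b_n\in\mathcal H_2\cap\mathcal H_\infty$ such that

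$$
\alpha_n=\frac1d\sum_{j\in L}S_{jj},\qquad e^{-ns}r_n=\frac1d\sum_{\substack{i,j\in L\\i\ne j}}T_{ij},\qquad e^{-ns}b_n=\frac1d\sum_{j\in L}T_{0j}.
$$

Put $a_n=\alpha_n+e^{-ns}r_n$. Applying convexity and the Cauchy–Schwarz inequality to (11) gives

$$
\frac{J_n}d\ge\|\alpha_n-1\|_2^2+\|b_n\|_2^2+\frac1d\|r_n\|_2^2+n^2\|q(e^{-ns}b_n-h_na_n)\|_2^2 . \tag{14}
$$

Thus $\alpha_n-1$, $b_n$, $r_n$, and $qa_n$ are bounded in $\mathcal H_2$. Multiplication by $e^{-ns}$ is an isometry, so (10) and (14) give

$$
\|q(b_n-ka_n)\|_2\le O(1/n)+n^{-2}\|qa_n\|_2\to0 .
$$

Along a further subsequence, $\alpha_n-1$ and $b_n$ converge weakly in $\mathcal H_2$ to limits $\alpha-1$ and $b$. They then converge at every point of the open right half-plane. At each such point, $r_n(s)$ is bounded and $e^{-ns}\to0$, so $a_n(s)\to\alpha(s)$. Hence $b=k\alpha$. Weak lower semicontinuity of the norm in (14) now gives

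$$
\lim J_n/d\ge\mathcal E(\alpha).
$$

By Lemma 7, the claim (13) follows once we show that $\|b\|_\infty^2\le1/\lambda$.

**Step 7. Using the robustness requirement.** Let $v$ be the unit vector with entries $1/\sqrt d$ on $L$ and zero elsewhere. Define

$$
\ell=\delta E_0^{\mathsf T}Tv=\delta\sqrt d\,e^{-ns}b_n .
$$

This function involves only off-diagonal entries of $T$. Under C1 or its off-diagonal version, $\|\ell\|_\infty\le1$. Thus $\|b_n\|_\infty^2\le1/(d\delta^2)$, and the pointwise limit $b$ obeys the same bound, as required.

Under C2, use $\Delta=\theta\delta\,vE_0^{\mathsf T}$ with $-1<\theta<1$. Internal stability of the perturbed loop implies that

$$
(I-T\Delta)^{-1}=I+\big(I-KG(I+\Delta)\big)^{-1}KG\Delta
$$

belongs to $\mathcal H_\infty$. Hence $\det(I-T\Delta)=1-\theta\ell$ has no zero in the open right half-plane, and $\ell$ omits all real values of modulus greater than $1$. Since $\ell\in\mathcal H_2$, it is either zero or an open map. It therefore also omits $\pm1$.

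The principal root $\eta=\sqrt{1-\ell^2}$ is thus analytic, with $\operatorname{Re}\eta>0$. The function $\phi=\ell/(1+\eta)$ satisfies

$$
|\phi|^2=\frac{|1-\eta|}{|1+\eta|}<1,\qquad|\phi|\le|\ell|,\qquad\ell=\frac{2\phi}{1+\phi^2}.
$$

The second relation shows that $e^{ns}\phi\in\mathcal H_\infty$, and the first shows that its boundary values have modulus at most $1$. Hence $|\phi(s)|\le e^{-n\operatorname{Re}s}$. The third relation now gives

$$
\delta\sqrt d\,|b_n(s)|\le\frac{2}{1-e^{-2n\operatorname{Re}s}} .
$$

Letting $n\to\infty$ yields $\|b\|_\infty^2\le4/(d\delta^2)=1/\lambda$, as required.

**Step 8. The plants for C3.** Set $\lambda=N\delta^2$, fix $0<p<\Psi(\lambda)$, and take $k$ and $\alpha_\star$ from Lemma 7. Let every agent be a minimal realization $(A_j,B_j,c_j)$ of $k$, with $\Sigma_j=B_jB_j^{\mathsf T}$. Let $Cx=\sum_jc_jx_j$ and $\tau=n$. The choice $T=(\alpha_\star-1)I$ shows that $0<J^\star\le N\mathcal E^\star$, where positivity follows as in Step 5.

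For controllers that meet C3, define $\alpha_n$, $r_n$, and $a_n$ as in Step 6, with all $N$ agents in place of $L$ and with $N$ in place of $d$. Then

$$
J_n/N\ge\|\alpha_n-1\|_2^2+\frac1N\|r_n\|_2^2+\|ka_n\|_2^2 .
$$

The first row of $Z$, applied to the unit vector with equal positive entries, is $\sqrt N\,ka_n$. Therefore $\|ka_n\|_\infty^2\le1/\lambda$.

Along a subsequence chosen as in Step 6, $\alpha_n-1\to\alpha-1$ and $ka_n\to k\alpha$, both weakly and pointwise. Lemma 7 gives $\liminf J_n/N\ge p\,\mathcal E^\star$, so the price is at least $p$. In every case $p<\Psi(\lambda)$ was arbitrary, which completes the proof. ∎

## Appendix C. Proof of Theorem 2

The controller is the one from Step 1 of Appendix B, where it was shown to be admissible. By (7), $\|T_{jj}\|_\infty\le2$, and each block column of $T-\operatorname{diag}T$ has norm at most $\rho^{-1/2}$. The bound on $\|T\|_\infty$ follows from (9).

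For the cost, fix an agent $j$ and an initial state $\xi$. Let $z^\star$ be the regulated output of (1) under the nominally optimal input, and let $z^\star+e$ be that output under the input optimal for weight $\rho$. By (5) with $\rho=1$, we have $z^\star\perp e$.

Let $P$ be the orthogonal projection onto the components $u_i$ with $i\ne j$. The weighted cost of an output $z$ is $\|z\|_2^2+(\rho-1)\|Pz\|_2^2$. It is stationary at $z^\star+e$ in the direction $e$, so

$$
\|e\|_2^2=-(\rho-1)\langle Pz^\star+Pe,Pe\rangle\le(\rho-1)\big(\|z^\star\|_2\|Pe\|_2-\|Pe\|_2^2\big)\le\frac{\rho-1}4\|z^\star\|_2^2 .
$$

Thus $\|z^\star+e\|_2^2\le\frac{\rho+3}4\|z^\star\|_2^2$. Summing over the columns $\xi$ of $\Sigma_j^{1/2}$ and over $j$ gives the result. ∎
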